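# Sharp complexity exponents for linearly constrained full-low evaluation methods with inexact gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Full-low evaluation methods for derivative-free optimization switch between a finite-difference line search and a probabilistic direct search. For smooth linearly constrained problems, Royer, Sohab and Vicente bounded the number of successful line-search iterations by $O(\epsilon^{-2})$. They assume that the relative gradient error is below a threshold, equal to $1-c$ for projected gradient directions and Armijo constant $c$. We show that this threshold is sharp for such directions, and we determine the cost of reaching it.

Suppose that the relative error is merely bounded, and that polling with a small stepsize succeeds with a probability above the usual convergence threshold. Then, almost surely, at most $\epsilon^{-3-2/\eta-o(1)}$ iterations are needed, where $\eta$ is the Cramér root of the stepsize random walk. This exponent is attained almost surely on one fixed $C^2$ problem. The example uses projected gradient directions, forward differences, uniformly sampled cone generators and the published switching rules. In the plane the exponent can be $5$, while direct search alone needs $O(\epsilon^{-2})$ expected iterations. If $\eta<1$, the expected number of iterations can be infinite for a fixed tolerance. For subspace-based polling, the same exponent is attained in probability when one constraint may depend on $\epsilon$. Forcing a direct-search iteration at bounded intervals restores $O(\epsilon^{-2})$ expected iterations.

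## 1 Introduction

Derivative-free algorithms minimize a function using only its values, and they are compared by how many values they need. On smooth non-convex problems, the standard guarantee is that a criticality measure falls below $\epsilon$ within $O(\epsilon^{-2})$ iterations. We first review this guarantee for the two families of methods that concern us.

Direct search with sufficient decrease achieves it with deterministic polling [16]. It also does so with random polling, both without constraints [5] and under linear constraints [6]. The random directions must provide descent with a probability $p$ above a threshold $p_0$, below which convergence can fail [8]. Above the threshold, $p$ enters the constant of the iteration bound but not its exponent. The same holds for line searches based on random models [4].

Line searches along finite-difference gradients inherit the $\epsilon^{-2}$ bound of steepest descent, which is sharp [3]. When the Lipschitz constant of the gradient is unknown, the differences can be refined in response to the behavior of the line search [2, 12].

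Full-low evaluation methods [2] combine the two families. (A switch between trust-region and direct-search steps is studied in [13].) Line-search iterations, called Full-Eval, continue while their stepsize $\beta$ stays above a threshold set by the direct-search stepsize $\alpha_k$. Otherwise direct-search iterations, called Low-Eval, take over.

Royer, Sohab and Vicente [15] extended this framework to linear constraints, with the switching condition $\beta\ge\gamma\alpha_k$. They proved that $O(\epsilon^{-2})$ *successful* Full-Eval iterations suffice, and left the total cost open. They also require the relative gradient error $u_g$ to satisfy $u_g<\kappa(1-c)$, where $\kappa=1$ for projected gradient directions. Their procedure for enforcing this uses the Lipschitz constant. Since direct search is available as a fallback and needs no gradient, one may hope that the restriction can be dropped at no cost.

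This paper shows that it cannot. We treat the condition $\beta\ge\gamma\alpha_k^\sigma$, where $\sigma=1$ is the choice in [15] and $\sigma=2$ corresponds to [2]. Let $\lambda$ and $\theta$ be the factors that expand and contract $\alpha_k$, and let $\eta$ be the positive root of $p\lambda^{-\eta}+(1-p)\theta^{-\eta}=1$. Set
$$\Gamma:=2+\sigma\Big(1+\frac2\eta\Big). \tag{1.1}$$
For objectives that are bounded below with Lipschitz gradient, and under the direction condition of [15], we prove the following.

1. If $u_g<\kappa(1-c)$, the method with the return rule of [15] uses $O(\epsilon^{-2})$ iterations in total. The same bound holds for evaluations if each gradient estimate has bounded cost (Theorem 4.1).
2. For any $u_g$, if polling provides feasible descent with probability $p>p_0$, the method almost surely uses at most $\epsilon^{-\Gamma-o(1)}$ iterations (Theorem 4.2).
3. Already for $u_g=1-c$, the exponent $\Gamma$ is attained almost surely on a single problem (Theorem 5.1). If $\eta<\sigma$, the expected number of iterations can also be infinite (Theorem 5.2). These examples use projected gradient directions, forward differences and uniformly sampled generators, with the return rule of [15] or direct-search phases of fixed length.
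4. For the subspace-based polling implemented in [15], the exponent $\Gamma$ is attained in probability after adding one constraint that depends on $\epsilon$ (Proposition 5.1).

The cause is that Full-Eval iterations never change $\alpha_k$. In pure direct search, a stepsize made tiny by bad luck soon recovers. In the hybrid, a tiny stepsize lets the line search accept tiny steps, and those successes keep direct search from being called again. The hybrid can therefore be polynomially slower than its own fallback. Proposition 4.1 gives a simple remedy.

The closest analysis is that of Jin, Scheinberg and Xie [10]. They bound the smallest stepsize of adaptive stochastic methods and deduce upper bounds on sample complexity. Our Lemma 4.2(ii) is a variant of their estimate. The role of the Cramér root in the extremes of a reflected random walk, and the change of measure that we use, are classical [1, 9]. Using a slowly flattening function as a worst case goes back to [3]. We know of no earlier lower bound for a derivative-free method whose iteration exponent depends on $p>p_0$.

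Section 2 fixes the problem and the polling schemes, and Section 3 describes the algorithm. Upper bounds are proved in Section 4 and lower bounds in Section 5. Section 6 lists what remains open.

## 2 Linear constraints and polling directions

### 2.1 Problem and criticality measure

We minimize $f:\mathbb R^n\to\mathbb R$ over a nonempty polyhedron
$$\mathcal F=\{x:\ Ax=b,\ \ a_i^\top x\le u_i\ \text{ for } i\in\mathcal I\}.$$
Norms are Euclidean, and $P_C$ is the projection onto a closed convex set $C$. For an iterate $x_k$ and a gradient estimate $g_k$, let
$$q_k=P_{\mathcal F}[x_k-\nabla f(x_k)]-x_k,\qquad q_k^g=P_{\mathcal F}[x_k-g_k]-x_k .$$
The quantity of interest is $N_\epsilon:=\inf\{k:\|q_k\|\le\epsilon\}$.

### 2.2 Sampling in approximate tangent cones

Let $\Pi$ be the orthogonal projector onto the null space of $A$. For $x\in\mathcal F$ and $\alpha>0$, the nearly active constraints and the approximate tangent cone are
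$$I(x,\alpha)=\{i:\ u_i-a_i^\top x\le\alpha\|\Pi a_i\|\},$$
$$\mathcal T(x,\alpha)=\{d:\ Ad=0,\ a_i^\top d\le0\ \text{ for } i\in I(x,\alpha)\}.$$
Every unit vector $d$ in this cone satisfies $x+\alpha d\in\mathcal F$.

Let $S$ be the largest subspace in $\mathcal T(x,\alpha)$. The *generators* are an orthonormal basis of $S$, the negatives of those vectors, and the unit vectors on the extreme rays of $\mathcal T(x,\alpha)\cap S^\perp$. We consider two polling schemes from [6].

- **Generator sampling** polls a uniformly random subset of the generators, of prescribed size.
- **Subspace sampling** polls a uniformly random subset of the extreme rays, of prescribed size. If $S\neq\{0\}$, it also polls $\pm d$ for a uniformly random unit vector $d\in S$. This is the scheme implemented in [15].

## 3 The full-low evaluation method

The parameters are $c,\tau,\theta\in(0,1)$, $\bar\beta\in(0,1]$, $\lambda>1$ and $\gamma,\sigma,\alpha_0>0$. The forcing function $\rho$ is non-decreasing, with $\rho(\alpha)=c_\rho\alpha^2$ for $\alpha\le1$ and some $c_\rho>0$. This covers the forcing function implemented in [15]. The method starts at $x_0\in\mathcal F$ with a Full-Eval iteration.

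### 3.1 Full-Eval iterations

> **Full-Eval iteration.** Compute $g_k$ and a direction $s_k$ with $x_k+s_k\in\mathcal F$. Try $\beta=\bar\beta,\bar\beta\tau,\bar\beta\tau^2,\dots$, as long as $\beta\ge\gamma\alpha_k^\sigma$, until
> $$f(x_k+\beta s_k)\le f(x_k)+c\beta\,g_k^\top s_k. \tag{3.1}$$
> If such a value $\beta_k$ is found, the iteration is successful, $x_{k+1}=x_k+\beta_ks_k$, and the next iteration is Full-Eval. Otherwise $x_{k+1}=x_k$, and the next iteration is Low-Eval. In both cases $\alpha_{k+1}=\alpha_k$.

The *projected gradient direction* is $s_k=q_k^g$.

The estimate $g_k$ analyzed in [15] is the forward difference $\nabla_hf(x_k)$, with entries $(f(x_k+he_i)-f(x_k))/h$. As there, we assume that these evaluations are possible even outside $\mathcal F$.

The parameter $h$ is set by a *criticality step* with constants $\bar h,u_g'>0$ and $\omega\in(0,1)$. The step starts from $h=\bar h$, or from the last accepted value. Let $q^{(0)}$ be the resulting $q_k^g$. While $h>u_g'\|q_k^g\|$, it recomputes $g_k$ with $h=\omega^ju_g'\|q^{(0)}\|$ for $j=1,2,\dots$.

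If $\nabla f$ is $L$-Lipschitz, the accepted estimate has error at most $\frac12\sqrt n\,Lu_g'\|q_k^g\|$. A fixed $u_g'$ thus gives a bounded relative error, but the bound depends on $L$.

### 3.2 Low-Eval iterations and return rules

> **Low-Eval iteration.** Draw a set $D_k\subset\mathcal T(x_k,\alpha_k)$ of at most $m$ unit vectors. If some $d\in D_k$ satisfies $f(x_k+\alpha_kd)\le f(x_k)-\rho(\alpha_k)$, the iteration is successful, $x_{k+1}=x_k+\alpha_kd$ and $\alpha_{k+1}=\lambda\alpha_k$. Otherwise $x_{k+1}=x_k$ and $\alpha_{k+1}=\theta\alpha_k$.

A *phase* is a maximal sequence of consecutive Low-Eval iterations. A *return rule* decides from the history when a phase ends. We single out two such rules.

- Under the **fixed-length rule**, every phase has $\bar M\ge1$ iterations.
- Under the **backtrack rule**, implemented in [15], a phase that starts with stepsize $\alpha$ ends at its $M(\alpha)$-th unsuccessful iteration. Here $M(\alpha)$ is the number of backtracks in the preceding Full-Eval iteration, taken to be at least one.

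Explicitly, $M(\alpha)=\min\{j\ge1:\bar\beta\tau^j<\gamma\alpha^\sigma\}$. This function is non-increasing, and
$$M(\alpha)=M_1\ln(1/\alpha)+O(1)\quad\text{for }\alpha\le1,\qquad M_1:=\sigma/\ln(1/\tau). \tag{3.2}$$

## 4 Upper bounds

Throughout, $\epsilon\le\min\{1,\alpha_0\}$, and constants do not depend on $\epsilon$.

### 4.1 Gradient errors below the threshold

Our first three assumptions are those of [15], without the restriction on $u_g$.

**Assumption 4.1.** The function $f$ is bounded below by $f_{\rm low}$, and $\nabla f$ is $L$-Lipschitz.

**Assumption 4.2.** There are $\kappa\in(0,1]$ and $u_p,U_p>0$ such that every Full-Eval iteration satisfies
$$-g_k^\top s_k\ge\kappa\|q_k^g\|\|s_k\|,\qquad u_p\|s_k\|\le\|q_k^g\|\le U_p\|s_k\|.$$

**Assumption 4.3.** There is $u_g\ge0$ such that $\|\nabla f(x_k)-g_k\|\le u_g\|q_k^g\|$ at every Full-Eval iteration.

The projected gradient direction satisfies Assumption 4.2 with $\kappa=u_p=U_p=1$.

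Projections are non-expansive, so $\|q_k\|\le(1+u_g)\|q_k^g\|$. Hence a successful Full-Eval iteration $k<N_\epsilon$ achieves
$$f(x_k)-f(x_{k+1})\ge c\kappa\beta_k\|q_k^g\|\|s_k\|\ge\frac{c\kappa}{U_p(1+u_g)^2}\,\beta_k\epsilon^2. \tag{4.1}$$

Let $N^{\rm full}_\epsilon$ count the successful Full-Eval iterations before $N_\epsilon$, and let $N^{\rm low}_\epsilon$ count the Low-Eval iterations before $N_\epsilon$. An unsuccessful Full-Eval iteration is followed by a Low-Eval iteration at the same point. Therefore
$$N_\epsilon\le N^{\rm full}_\epsilon+2N^{\rm low}_\epsilon. \tag{4.2}$$

**Theorem 4.1.** *Let Assumptions 4.1–4.3 hold with $u_g<\kappa(1-c)$, and use either rule of Section 3.2. Then $N^{\rm low}_\epsilon=O(1)$ and $N_\epsilon=O(\epsilon^{-2})$, whatever the polling sets. If each $g_k$ costs $O(n)$ evaluations, the number of evaluations is $O(n\epsilon^{-2}+m)$.*

**Proof.** As in [15, Lemma 4.1], a Taylor expansion gives
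$$f(x_k+\beta s_k)-f(x_k)-c\beta g_k^\top s_k\le\beta\|s_k\|^2\Big(\frac{L\beta}2-\big(\kappa(1-c)-u_g\big)u_p\Big).$$
So the first value $\bar\beta\tau^j$ that satisfies (3.1) is at least
$$\beta_{\min}:=\min\{\bar\beta,\ 2\tau(\kappa(1-c)-u_g)u_p/L\}.$$
Each line search thus uses $O(1)$ evaluations, and (4.1) yields $N^{\rm full}_\epsilon=O(\epsilon^{-2})$.

A Full-Eval iteration can fail only if $\alpha_k>\alpha_*:=(\beta_{\min}/\gamma)^{1/\sigma}$. Every phase therefore starts above $\alpha_*$ and has at most $M_*$ unsuccessful iterations, where $M_*$ is $M(\alpha_*)$ or $\bar M$. The stepsize is then at least $\alpha_{\min}:=\theta^{M_*}\alpha_*$ before and after every Low-Eval iteration.

It follows that there are at most $K:=(f(x_0)-f_{\rm low})/\rho(\alpha_{\min})$ successful Low-Eval iterations. If there are at least $j\geq 1$ unsuccessful ones, then $\alpha_0\lambda^K\theta^j\ge\alpha_{\min}$, which bounds $j$. The result follows from (4.2). $\square$

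### 4.2 Gradient errors of any relative size

Without the restriction on $u_g$, progress must come from polling. Let $p_0:=\ln(1/\theta)/\ln(\lambda/\theta)$.

**Assumption 4.4.** There are $\nu\in(0,1]$ and $p\in(p_0,1]$ such that, conditionally on the past, a Low-Eval iteration with $\alpha_k\le\nu\min\{1,\|q_k\|\}$ succeeds with probability at least $p$.

This follows from the probabilistic feasible descent property of [6]. We include the argument, which is close to the stationarity results of [11].

**Lemma 4.1.** *Let Assumption 4.1 hold, and put $\pi_k=\|P_{\mathcal T(x_k,\alpha_k)}[-\nabla f(x_k)]\|$. Suppose that there are $\kappa_D>0$ and $p>p_0$ with the following property. Whenever $\pi_k>0$, the set $D_k$ contains, with conditional probability at least $p$, a vector $d$ with $-\nabla f(x_k)^\top d\ge\kappa_D\pi_k$. Then Assumption 4.4 holds.*

**Proof.** For $I\subset\mathcal I$, let $\mathcal F_I$ be the set of feasible points at which all constraints in $I$ are active. If $\mathcal F_I$ is empty, the sum of the corresponding slacks has a positive minimum on $\mathcal F$. Hence $\mathcal F_{I(x_k,\alpha_k)}$ is nonempty whenever $\alpha_k$ is below a constant.

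By Hoffman's theorem [7], the distance to the solution set of a consistent linear system is at most a constant times the largest violation. So there is $\hat x\in\mathcal F_{I(x_k,\alpha_k)}$ with $\|\hat x-x_k\|\le C\alpha_k$, where $C$ depends only on the constraints.

The vector $\hat q=P_{\mathcal F}[\hat x-\nabla f(x_k)]-\hat x$ lies in $\mathcal T(x_k,\alpha_k)$. Thus
$$\|\hat q\|^2\le-\nabla f(x_k)^\top\hat q\le\pi_k\|\hat q\|.$$
Since $\|q_k-\hat q\|\le2\|x_k-\hat x\|$, we get $\pi_k\ge\|q_k\|-2C\alpha_k$.

For small $\nu$ and $\alpha_k\le\nu\min\{1,\|q_k\|\}$, this gives $\pi_k\ge\|q_k\|/2$. The direction $d$ then decreases $f$ by at least $\kappa_D\alpha_k\|q_k\|/2-L\alpha_k^2/2$. This is at least $\rho(\alpha_k)$ if also $\nu\le\kappa_D/(L+2c_\rho)$. $\square$

For $p\in(p_0,1)$, consider $\Theta(z)=p\lambda^{-z}+(1-p)\theta^{-z}$. This function is strictly convex and tends to infinity with $z$. It satisfies $\Theta(0)=1$ and $\Theta'(0)<0$. We let $\eta$ be the unique positive root of $\Theta(\eta)=1$. For $p=1$ we set $\eta=\infty$, so that $\Gamma=2+\sigma$ in (1.1). Finally, let $\underline\alpha_\epsilon:=\inf_{k<N_\epsilon}\alpha_k$.

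**Lemma 4.2.** *Let Assumptions 4.1 and 4.4 hold. Consider any method whose iterations either are Low-Eval, or preserve feasibility and $\alpha_k$ without increasing $f$. Then:*

*(i) $\mathbb E[N^{\rm low}_\epsilon]=O(\epsilon^{-2})$.*

*(ii) If $p<1$, then $\mathbb P(\underline\alpha_\epsilon\le z\epsilon)\le C\epsilon^{-2}z^\eta$ for all $z>0$. If $p=1$, then $\underline\alpha_\epsilon\ge\theta\nu\epsilon$ almost surely.*

*(iii) Almost surely, $\underline\alpha_\epsilon\ge\epsilon^{2+2/\eta}$ for all small $\epsilon$.*

**Proof.** Let $\bar\alpha=\nu\epsilon\le\alpha_0$. Call a Low-Eval iteration $k<N_\epsilon$ *small* if $\alpha_k\le\bar\alpha$, and *large* otherwise. Small iterations succeed with conditional probability at least $p$.

Consider $U_k=\max\{0,\ln(\alpha_k/(\theta\bar\alpha))\}$. It increases only at a success with $\alpha_k>\theta\bar\alpha/\lambda$, and then by at most $\ln\lambda$. The number of such successes is at most
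$$K_0:=\frac{f(x_0)-f_{\rm low}}{\rho(\theta\bar\alpha/\lambda)}=O(\epsilon^{-2}).$$
Each large failure lowers $U_k$ by $\ln(1/\theta)$. Hence the number of large iterations is at most
$$K_1:=K_0+\frac{U_0+K_0\ln\lambda}{\ln(1/\theta)}=O(\epsilon^{-2}).$$
Moreover, $\ln(\alpha_k/\alpha_0)\le U_k-U_0\le K_0\ln\lambda$ for all $k$.

(i) Up to any time, the increments of $\ln\alpha_k$ at small iterations therefore sum to at most $K_0\ln\lambda+K_1\ln(1/\theta)$. Each has conditional mean at least $p\ln\lambda+(1-p)\ln\theta>0$. Taking expectations over a finite horizon and letting it grow shows that the expected number of small iterations is $O(\epsilon^{-2})$.

(ii) If $p=1$, small iterations never fail, which gives the claim. Let $p<1$, and let $L_k$ be the number of large iterations before $k$. Define
$$X_k=(\bar\alpha/\alpha_k)^\eta+\theta^{-\eta}(K_1-L_k).$$
At a small iteration, the first term does not increase in conditional mean, because $\Theta(\eta)=1$. At a large iteration it increases by at most $\theta^{-\eta}$, which the second term offsets.

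So $X_k$, stopped at $N_\epsilon$, is a nonnegative supermartingale with $X_0=O(\epsilon^{-2})$. If $\alpha_k\le z\epsilon$, then $X_k\ge(\nu/z)^\eta$. The maximal inequality for nonnegative supermartingales gives the claim.

(iii) Apply (ii) with $z=\epsilon^{1/2+2/\eta}$ along $\epsilon=2^{-j}$. Then use the Borel–Cantelli lemma and the monotonicity of $\underline\alpha_\epsilon$ in $\epsilon$. $\square$

**Theorem 4.2.** *Let Assumptions 4.1–4.4 hold, with any $u_g$ and any return rule. Then*
$$\mathbb P\big(N_\epsilon>z\,\epsilon^{-\Gamma}\big)\le Cz^{-\min\{1,\eta/\sigma\}}\qquad\text{for all } z\ge1,$$
*and, almost surely,*
$$\limsup_{\epsilon\to0}\frac{\ln N_\epsilon}{\ln(1/\epsilon)}\le\Gamma .$$
*If $\eta>\sigma$, then also $\mathbb E[N_\epsilon]=O(\epsilon^{-\Gamma})$.*

**Proof.** Accepted stepsizes satisfy $\beta_k\ge\gamma\alpha_k^\sigma$. Hence (4.1) gives $N^{\rm full}_\epsilon\le C\epsilon^{-2}\underline\alpha_\epsilon^{-\sigma}$. For $p=1$ this is $O(\epsilon^{-\Gamma})$.

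For $p<1$, the event $N^{\rm full}_\epsilon>z\epsilon^{-\Gamma}$ implies $\underline\alpha_\epsilon\le Cz^{-1/\sigma}\epsilon^{1+2/\eta}$. By Lemma 4.2(ii), its probability is $O(z^{-\eta/\sigma})$. This tail is integrable when $\eta>\sigma$.

The tail and expectation bounds for $N_\epsilon$ now follow from (4.2), Lemma 4.2(i) and Markov's inequality. For the almost sure bound, take $\epsilon=2^{-j}$ and let $z$ be a large power of $j$. Then use the Borel–Cantelli lemma and the monotonicity of $N_\epsilon$. $\square$

By Lemma 4.2(iii), almost surely each line search before $N_\epsilon$ has $O(\ln(1/\epsilon))$ trials. So the exponent $\Gamma$ also bounds the number of evaluations when each $g_k$ costs $O(n)$ of them.

### 4.3 Restoring the exponent two

The loss in Theorem 4.2 comes only from long runs of successful Full-Eval iterations. Interrupting them removes it.

**Proposition 4.1.** *Let Assumptions 4.1 and 4.4 hold, and let $g_k^\top s_k\le0$ at Full-Eval iterations. Fix $K\ge1$, and force a Low-Eval iteration after any $K$ consecutive Full-Eval iterations. Then $\mathbb E[N_\epsilon]=O(\epsilon^{-2})$, with no accuracy requirement on $g_k$.*

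**Proof.** Lemma 4.2(i) applies, and $N_\epsilon\le(K+1)(N^{\rm low}_\epsilon+1)$. $\square$

## 5 Lower bounds

We now return to the unmodified method. Fix $n\ge2$, $p\in(p_0,1]$ and arbitrary values of all the parameters of Section 3, including those of the criticality step.

### 5.1 A problem with prescribed line-search steps

Let $v=-(1,\dots,1)^\top/\sqrt n$, and let $w_1,\dots,w_{n-1}$ be an orthonormal basis of $v^\perp$. The feasible set is
$$\mathcal F_0=\{x:\ w_i^\top x\ge0,\ i=1,\dots,n-1\}.$$
At every point $tv$, the approximate tangent cone is $\mathcal F_0$, with generators $v,-v,w_1,\dots,w_{n-1}$.

The objective along $\mathbb Rv$ is built from $\Psi(z)=1/(z\ln^2z)$. For a constant $t_*\ge e$, let
$$\psi(t)=\Psi\big(t_*+\ln(1+e^t)\big),\qquad\phi(t)=\int_t^\infty\psi(s)\,ds .$$
The function $\psi$ is smooth, positive and strictly decreasing. It satisfies $\psi(t)\le1/t$ for $t>0$, and $\psi(t)\sim1/(t\ln^2t)$ as $t\to\infty$. We also have
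$$\psi\le\Psi(t_*),\qquad|\psi'|\le3\psi/t_*,\qquad|\psi''|=O(\psi),\qquad\phi(0)\le1/\ln t_*.$$
We may therefore fix $t_*$ so large that
$$\phi(0)<c_\rho,\qquad\psi(t)\le c,\qquad\psi(t+2\bar h+1)\ge c\,\psi(t)\quad\text{for all }t. \tag{5.1}$$

A *cap* is a $C^2$ function $\ell:\mathbb R\to[0,1]$ with $|\ell'|\le1$ and $|\ell''|\le1$. The value $\ell(t)$ will be the longest step that (3.1) accepts at $tv$. Given a cap, set
$$G(t)=\frac1c\int_0^1\psi\big(t+s\ell(t)\big)\,ds .$$
By (5.1),
$$\psi(t)\le\psi(t+1)/c\le G(t)\le\psi(t)/c. \tag{5.2}$$

We extend $\phi$ off the line so that forward differences report the slope $G$ instead of $\psi$. Let $\chi:\mathbb R\to[0,1]$ be smooth, with $\chi=0$ on $(-\infty,\frac12]$ and $\chi=1$ on $[1,\infty)$. Put $h_*=\min\{\bar h,\omega u_g'\}$, and define
$$R(r,u)=\phi(u)-\phi(u-r)+rG(u),$$
$$Q(r,u)=\chi\Big(\frac{\sqrt n\,r}{h_*\psi(u)}\Big)\Big(1-\chi\Big(\frac r{2\bar h}\Big)\Big).$$
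With $t=v^\top x$ and $r=\|x-tv\|/\sqrt{n-1}$, the objective is
$$f_\ell(x)=\phi(t)+Q(r,t+r)\,R(r,t+r). \tag{5.3}$$

**Lemma 5.1.** *The function $f_\ell$ is $C^2$, and its Hessian is bounded by a constant independent of the cap. It satisfies $f_\ell(x)\ge\phi(v^\top x)>0$, and it equals $\phi(v^\top x)$ near the line $\mathbb Rv$. Moreover,*
$$\nabla_hf_\ell(tv)=-G(t)\,v\qquad\text{whenever } h_*\psi(t)\le h\le\bar h.$$

**Proof.** The factor $Q$ vanishes outside the region
$$\frac{h_*\psi(u)}{2\sqrt n}\le r\le2\bar h.$$
So $f_\ell(x)=\phi(v^\top x)$ near the line, and $f_\ell$ is $C^2$.

In this region, (5.1) and (5.2) give $G(u)\ge\psi(u+1)/c\ge\psi(u-r)$. Also $0\le\phi(u-r)-\phi(u)\le r\psi(u-r)$. Hence $0\le R\le rG(u)$, which proves the lower bound on $f_\ell$.

We next bound derivatives in the same region. Differentiating under the integral shows that $G'(u)$ and $G''(u)$ are $O(\psi(u))$. Since $\psi(u-r)\le\psi(u)/c$, all first and second derivatives of $R$ are $O(\psi(u))$, while $R=O(r\psi(u))$.

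The ratios $\psi'/\psi$ and $\psi''/\psi$ are bounded, and $r\le2\bar h$. So the first derivatives of $Q$ are $O(1/r)$ and its second derivatives are $O(1/r^2)$. Consequently, $QR$ has first derivatives $O(\psi(u))$ and second derivatives $O(\psi(u)/r)$.

The map $x\mapsto(r,t+r)$ has bounded first derivatives and second derivatives $O(1/r)$. The Hessian of the last term of (5.3) is therefore $O(\psi(u)/r)$, which is $O(1)$ in the region. The function $\phi''=-\psi'$ is bounded too.

Finally, the point $tv+he_i$ has $r=h/\sqrt n$, and its coordinate along $v$ is $t-r$. For the stated values of $h$ we have $Q(r,t)=1$. Thus
$$f_\ell(tv+he_i)=\phi(t-r)+R(r,t)=\phi(t)+rG(t).$$
Every entry of $\nabla_hf_\ell(tv)$ equals $G(t)/\sqrt n$, as claimed. $\square$

**Assumption 5.1.** The method is applied to $f_\ell$ on $\mathcal F_0$ from $x_0=0$. It uses forward differences with the criticality step, the direction $s_k=q_k^g$, and either rule of Section 3.2. Conditionally on the past, each $D_k$ contains $v$ with probability $p$. All its other members $d$ satisfy $v^\top d\le0$.

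Generator sampling with $m$ directions satisfies the polling condition with $p=m/(n+1)$. Subspace sampling satisfies it with $p=1$.

**Lemma 5.2.** *Let Assumption 5.1 hold, and set $\nu=\min\{1,c/c_\rho\}$. Then $x_k=t_kv$ with $0\le t_{k+1}-t_k\le1$, and $\|q_k\|=\psi(t_k)$. In addition:*

*(a) At a Full-Eval iteration, $s_k=-g_k=G(t_k)v$, and (3.1) holds if and only if $\beta G(t_k)\le\ell(t_k)$.*

*(b) A Low-Eval iteration succeeds only if $v\in D_k$ and $\alpha_k\le\psi(t_k)/c_\rho$. It succeeds if $v\in D_k$ and $\alpha_k\le\nu\psi(t_k)$.*

*(c) Suppose that $\ell$ equals a constant $\bar\ell>0$ on an interval $I$. A Full-Eval iteration with $t_k\in I$ succeeds if*
$$\gamma\alpha_k^\sigma\le\min\{\bar\beta,\ c\tau\bar\ell/\psi(t_k)\}.$$
*After any successful Full-Eval iteration with $t_k\in I$, all iterations are successful Full-Eval iterations until $t$ leaves $I$. Each of them moves by at most $\bar\ell$.*

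*Assumptions 4.1–4.4 hold with $\kappa=u_p=U_p=1$ and $u_g=1-c$.*

**Proof.** We argue by induction on $k$.

(a) The criticality step starts from some $h\in[h_*\psi(t_k),\bar h]$. This is clear for $h=\bar h$, and it holds for a previously accepted value because $\psi(t_k)$ is non-increasing in $k$. By Lemma 5.1, $q^{(0)}=G(t_k)v$.

If this $h$ is rejected, the next value is $\omega u_g'G(t_k)$. It lies in the same interval, gives the same estimate, and is accepted. Thus $s_k=-g_k=G(t_k)v$.

After division by the step length $\beta G(t_k)$, condition (3.1) reads
$$\int_0^1\psi\big(t_k+s\beta G(t_k)\big)\,ds\ \ge\ cG(t_k)=\int_0^1\psi\big(t_k+s\ell(t_k)\big)\,ds .$$
Since $\psi$ is strictly decreasing, this is equivalent to $\beta G(t_k)\le\ell(t_k)$.

(b) By Lemma 5.1, a direction with $v^\top d\le0$ cannot decrease $f_\ell$. Along $v$, the decrease is at most $\min\{\phi(0),\alpha_k\psi(t_k)\}$. By (5.1), success forces $\alpha_k<1$, and then $\alpha_k\le\psi(t_k)/c_\rho$. Conversely, if $\alpha_k\le\nu\psi(t_k)$, the decrease along $v$ is at least $c\,\alpha_k\psi(t_k)\ge\rho(\alpha_k)$.

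(c) The smallest trial value $\beta\ge\gamma\alpha_k^\sigma$ is below $\gamma\alpha_k^\sigma/\tau$. By (5.2), it satisfies $\beta G(t_k)\le\bar\ell$.

After a success, $\alpha_k$ is unchanged and the next iteration is Full-Eval. The function $G$ is decreasing on $I$, so the accepted trial value remains acceptable while $t\in I$.

Finally, (5.2) gives $\|\nabla f_\ell(x_k)-g_k\|=G(t_k)-\psi(t_k)\le(1-c)\|q_k^g\|$. The other assumptions follow from Lemma 5.1 and (b). $\square$

Part (b) and Lemma 4.2(i) show that direct search alone needs $O(\epsilon^{-2})$ expected iterations on each of these problems.

### 5.2 Rare descents of the stepsize

Let $B_j=1$ if the $j$-th Low-Eval iteration has $v\in D_k$, and $B_j=0$ otherwise. The sequence $(t_k,\alpha_k)$ is a deterministic function of these *coins*. They are independent Bernoulli variables with parameter $p$, and so are the coins that follow any stopping time.

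Suppose that $p<1$. For a sequence of coins, let $F_j$ be the number of zeros among the first $j$, and set
$$W_j=F_j\ln(1/\theta)-(j-F_j)\ln\lambda .$$
Let $\widetilde{\mathbb P}$ be the law of independent coins that equal $1$ with probability $p\lambda^{-\eta}$ and $0$ with probability $(1-p)\theta^{-\eta}$. Then $\widetilde{\mathbb E}[W_1]=\Theta'(\eta)>0$. We put $\xi=\widetilde{\mathbb E}[W_1]/\widetilde{\mathbb E}[F_1]>0$.

**Lemma 5.3.** *(a) For each $\delta>0$, there are $C_\delta>0$ and a set $E_\delta$ of coin sequences with $\widetilde{\mathbb P}(E_\delta)>0$ on which, for all $j$,*
$$W_j\ge\frac j{C_\delta}-C_\delta,\qquad|W_j-\xi F_j|\le C_\delta\,j^{2/3},\qquad\sum_{i\ge0}B_{i+1}e^{-W_i}\le\delta .$$

*(b) Let $\mathcal A$ be a measurable set of sequences, and let $\mathcal N$ be a stopping time that is finite and satisfies $W_{\mathcal N}\le D$ on $\mathcal A$. Cut each sequence of $\mathcal A$ at $\mathcal N$. With $\mathbb P$-probability at least $e^{-\eta D}\,\widetilde{\mathbb P}(\mathcal A)$, the coins begin with one of the resulting words.*

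**Proof.** (a) Under $\widetilde{\mathbb P}$, the walk $W_j$ has positive drift, and $W_j-\xi F_j$ is a centered walk with bounded increments. By the strong law and the law of the iterated logarithm, the first two inequalities hold almost surely with a random constant. In particular, the series is almost surely finite.

Placing $i$ zeros in front of a sequence multiplies the series by $\theta^i$. So the third inequality holds with positive probability. For $C_\delta$ large, all three hold with positive probability.

(b) No resulting word is a proper prefix of another. The $\mathbb P$-probability of a word of length $j$ is $e^{-\eta W_j}$ times its $\widetilde{\mathbb P}$-probability. Summing over the words gives the claim. $\square$

We apply this lemma to an *auxiliary run*. It starts from a given state and uses the same coins as the true run, but declares every Full-Eval iteration unsuccessful. The two runs agree until the first successful Full-Eval iteration of the true run.

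Lemma 5.2(b) and the third inequality above give the following fact, by induction on $j$.

**(F)** Suppose that the auxiliary run is at $(t,\alpha)$ with $\delta\alpha\le\nu\psi(t+\delta\alpha)$, and that the next coins form a sequence in $E_\delta$. Then a Low-Eval iteration succeeds exactly when its coin is $1$. After $j$ coins the stepsize is $\alpha e^{-W_j}$, and the position never exceeds $t+\delta\alpha$.

### 5.3 Attaining the exponent

We can now prove the main result.

**Theorem 5.1.** *There is a cap $\ell$ such that, under Assumption 5.1, almost surely*
$$\lim_{\epsilon\to0}\frac{\ln N_\epsilon}{\ln(1/\epsilon)}=\Gamma=2+\sigma\Big(1+\frac2\eta\Big).$$
*The same holds for every cap that agrees with $\ell$ on $[1,\infty)$.*

**Proof.** Theorem 4.2 gives the upper bound, and also shows that $t_k\to\infty$ almost surely. We prove the lower bound.

Let $T$ range over the powers of $4$ above a large constant. Constants in $O(\cdot)$ do not depend on $T$. Write $y=\ln(1/\alpha)$, and define
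$$Y_T=\Big(1+\frac2\eta\Big)\ln T-(\ln T)^{4/5},\qquad\ell_T=\frac{\gamma\psi(T)}{c\tau}\,e^{-\sigma Y_T},$$
$$\ell(t)=\sum_T\ell_T\,\chi(t-T+1)\,\chi(3T+1-t).$$
The $\ell_T$ are small, so $\ell$ is a cap. It equals $\ell_T$ on $[T,3T]$ and vanishes on $[3T/4+1,T-1]$.

*Step 1: reduction to a capture event.* Say that the run is *captured at $T$* if it has a successful Full-Eval iteration with $t_k\in[T,2T]$. By Lemma 5.2(c), it then spends at least $T/\ell_T=T^{\Gamma-o(1)}$ iterations in $[T,3T]$.

Given a small $\epsilon$, take the largest $T$ with $\psi(3T)>\epsilon$. Then $T=\epsilon^{-1+o(1)}$, and capture at $T$ implies $N_\epsilon\ge T/\ell_T$. It thus suffices to show that, almost surely, the run is captured at every large $T$.

Call a Full-Eval iteration *deep* if $y_k\ge Y_T$. By Lemma 5.2(c), a deep iteration with $t_k\in[T,2T]$ succeeds.

*Step 2: entering the interval.* Steps have length at most one, so some iterate lies in $[3T/4+1,T-1]$. Only a successful Low-Eval iteration can move it. Since $\alpha_k$ grows only at Low-Eval successes, Lemma 5.2(b) yields
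$$\alpha_k\le\lambda\psi(3T/4)/c_\rho\le1/T\qquad\text{whenever }t_k\ge T. \tag{5.4}$$
In particular, $y_k\ge\ln T$ at those iterations.

Consider a phase that started with $y=O(\ln T)$. It has $O(\ln T)$ failures, by (3.2) or because its length is fixed. Suppose that one of its iterations has $t_k\ge T$ and $y_k=O(\ln T)$. From then on $y$ stays positive, so only $O(\ln T)$ successes remain. Hence
$$\text{the rest of that phase has }O(\ln T)\text{ iterations.} \tag{5.5}$$

Let $k_T$ be the first Full-Eval iteration with $t_k\ge T$. Apply Lemma 4.2(iii) with $\epsilon=\psi(3T)$. Almost surely, for all large $T$, we have $y_k=O(\ln T)$ as long as $t_k<3T$.

The first iterate with $t_k\ge T$ has $t_k\le T+1$. By (5.4) and (5.5), it follows that $t_{k_T}\le T+2$ for all large $T$, almost surely.

If $p=1$, then $y_{k_T}\ge\ln T\ge Y_T$. Iteration $k_T$ is then deep, and the proof is complete. From now on let $p<1$.

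*Step 3: repeated attempts.* Condition on the history up to $k_T$, with $t_{k_T}\le T+2$, and start the auxiliary run there. It also satisfies (5.4). If it has a deep iteration with $t\le2T$, the true run is captured at that iteration or earlier.

The ratio $\psi(3T/4)/\psi(3T)$ is bounded. So we can fix $\delta\in(0,1]$, independent of $T$, with
$$\delta\lambda\psi(3T/4)/c_\rho\le\nu\psi(3T).$$
Then (F) applies at every state with $t\in[T,2T]$.

Split the phases into groups of $J$ consecutive phases, attaching to each phase the Full-Eval iteration that follows it. The number $J$ depends on the return rule.

- For the fixed-length rule, take $J=\lceil C_\delta(Y_T+C_\delta)\rceil$.
- For the backtrack rule, put $\Lambda=1+\xi M_1$, and take a constant $J$ with $\Lambda^J>1+2/\eta$.

Until the first deep iteration, every phase starts with $y<Y_T$. Using (5.5) for the backtrack rule, we see that up to that iteration each group has $O(\ln T)$ iterations. By (5.4), each iteration moves by at most $1/T$.

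Let $K=\lfloor T^2/\ln^2T\rfloor$. For large $T$, we therefore have $t\le2T$ throughout the first $K$ groups, up to the first deep iteration.

We claim that each of these groups, conditionally on a past with no deep iteration since $k_T$, contains a deep iteration with probability at least
$$\pi_T:=e^{-\eta D_T}\,\widetilde{\mathbb P}(E_\delta),\qquad D_T:=Y_T-\ln T+2(\ln T)^{3/4}. \tag{5.6}$$
Note that
$$e^{-\eta D_T}=T^{-2}\exp\big(\eta(\ln T)^{4/5}-2\eta(\ln T)^{3/4}\big).$$
Given the claim, the conditional probability of no capture is at most $\exp(-K\pi_T)\le1/T$ for large $T$. These bounds are summable over the powers of $4$. The Borel–Cantelli lemma and Step 2 then complete the proof.

*Step 4: the claim for the fixed-length rule.* Suppose that the coins from the start of the group form a sequence in $E_\delta$. By (F) and the choice of $J$, a deep iteration occurs within the group. At the first one, $y\le Y_T+\bar M\ln(1/\theta)$.

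The group started with $y\ge\ln T$, so $W\le D_T$ at that time when $T$ is large. Lemma 5.3(b) gives (5.6).

*Step 5: the claim for the backtrack rule.* Phases are now long, so the descent of the stepsize must be timed to finish when a phase ends. To do this, we track a forecast of the value of $y$ at the end of the group.

In phase $i\in\{1,\dots,J\}$ of the group, let $\mu$ be the number of failures still needed to end the phase. Set
$$Z=\Lambda^{J-i}(y+\xi\mu).$$
This quantity has four properties.

1. A Low-Eval iteration changes $Z$ by $\Lambda^{J-i}(\ln(1/\theta)-\xi)$ if it fails, and by $-\Lambda^{J-i}\ln\lambda$ if it succeeds.
2. Passing to the next phase changes $Z$ by $O(1)$, because $y+\xi M(e^{-y})=\Lambda y+O(1)$ by (3.2).
3. We always have $y\le Z$, with equality at the end of the group.
4. At the start of the group, $Z\ge\Lambda^J\ln T-O(1)$. For large $T$ this exceeds $\bar Z:=Y_T+(\ln T)^{3/4}$.

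Follow the group until a deep iteration occurs or $Z\le\bar Z$. By property 3, one of the two happens by the end of the group. In the first case there is nothing to prove. In the second, properties 1, 2 and 4 give $Z=\bar Z+O(1)$ at this stopping time.

Suppose that the subsequent coins form a sequence in $E_\delta$. Continue until the first deep iteration or the end of the group, which takes $O(\ln T)$ iterations.

By (F) and property 1, the increments of $Z$ in phase $i$ are $\Lambda^{J-i}$ times those of $W_j-\xi F_j$. By Lemma 5.3(a), $|W_j-\xi F_j|=O((\ln T)^{2/3})$ throughout. There are at most $J$ phases, so $Z=\bar Z+O((\ln T)^{2/3})$ throughout. For large $T$ this gives
$$Y_T\le Z\le Y_T+2(\ln T)^{3/4}.$$

By property 3, a deep iteration occurs at the end of the group at the latest. At the first one, $y\le Y_T+2(\ln T)^{3/4}$. Since $y\ge\ln T$ at the stopping time, we have $W\le D_T$ at that deep iteration. Lemma 5.3(b) gives (5.6). $\square$

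Every successful Full-Eval iteration evaluates $f$ at a new point, so the lower bound also holds for evaluations.

The table lists some cases of Theorem 5.1 for generator sampling with $\lambda=2$ and $\theta=1/2$. For these factors, $\eta=\log_2(p/(1-p))$.

| Dimension | Generators polled | $\eta$ | $\Gamma$ for $\sigma=1$ | $\Gamma$ for $\sigma=2$ |
|---|---|---|---|---|
| $2$ | all $3$ | $\infty$ | $3$ | $4$ |
| $2$ | $2$ of $3$ | $1$ | $5$ | $8$ |
| $4$ | $3$ of $5$ | $\approx0.58$ | $\approx6.42$ | $\approx10.84$ |
| even $n$ | $n/2+1$ of $n+1$ | $\log_2(1+2/n)$ | $\ge3+n\ln2$ | $\ge4+2n\ln2$ |

Polling just over half of the generators is enough for pure direct search. In the hybrid, it gives an exponent that grows linearly with the dimension.

### 5.4 Infinite expected cost

Theorem 4.2 bounds $\mathbb E[N_\epsilon]$ when $\eta>\sigma$. When $\eta<\sigma$, no bound is possible. For $\sigma=1$, $\lambda=2$ and $\theta=1/2$, this is the range $1/2<p<2/3$.

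**Theorem 5.2.** *Suppose that $\eta<\sigma$. The cap of Theorem 5.1 can be modified on $[0,1]$ so that, under Assumption 5.1, $\mathbb E[N_\epsilon]=\infty$ for every $\epsilon\le\psi(1)$.*

**Proof.** Let $\iota=(1-\theta)/3$, $T_j=\alpha_0\theta^j$ and $I_j=[T_j,(1+\iota)T_j]$. For each $j\ge j_0$, add to the cap the term
$$\bar\ell_j\,\chi\Big(1+\frac{t-T_j}{\iota T_j}\Big)\,\chi\Big(2-\frac{t-T_j}{\iota T_j}\Big),$$
where $\bar\ell_j\in(0,T_j^3]$ will be chosen below.

These terms have disjoint supports, and their derivatives up to order two are $O(T_j)$. For large $j_0$ the supports lie in $(0,1)$. We thus obtain a cap with $\ell(0)=0$ and $\ell=\bar\ell_j$ on $I_j$. We also take $j_0$ large enough that $T_{j_0}\le\nu\psi(1)$.

Fix $j\geq j_0$. All Full-Eval iterations at $t=0$ fail. With probability $(1-p)^jp$, the coins begin with $j$ zeros and a one. The run is then at $t=T_j$ with $\alpha=\lambda T_j$, in a state that does not depend on the heights $\bar\ell_i$.

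Start the auxiliary run there, and let $\delta=\iota/(2\lambda)$. If the next coins form a sequence in $E_\delta$, then (F) applies and $t$ stays in the first half of $I_j$. Along such a sequence $W\to\infty$. There are therefore infinitely many failures, and infinitely many phases end.

For an integer $D\ge1$, let $\mathcal A_D$ be the set of sequences in $E_\delta$ for which some phase ends with $W\in[D-1,D]$. Each sequence in $E_\delta$ belongs to infinitely many of these sets. Hence $\sum_D\widetilde{\mathbb P}(\mathcal A_D)=\infty$, and $\widetilde{\mathbb P}(\mathcal A_D)\ge D^{-2}$ for infinitely many $D$.

Take such a $D$, large, and set
$$\bar\ell_j=\frac\gamma\tau\big(\lambda T_je^{1-D}\big)^\sigma .$$
By Lemma 5.3(b), with conditional probability at least $e^{-\eta D}D^{-2}$, the auxiliary run has a Full-Eval iteration in the first half of $I_j$ with $\alpha\le\lambda T_je^{1-D}$.

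Since $\psi\le c$, Lemma 5.2(c) shows that the true run then has a successful Full-Eval iteration in the first half of $I_j$. It needs at least $\iota T_j/(2\bar\ell_j)$ iterations to leave $I_j$. All of them have $\|q_k\|>\psi(1)\ge\epsilon$. Therefore
$$\mathbb E[N_\epsilon]\ge(1-p)^jp\;e^{-\eta D}D^{-2}\,\frac{\iota T_j}{2\bar\ell_j}=c_j\,D^{-2}e^{(\sigma-\eta)D},$$
where $c_j>0$ does not depend on $D$.

Choose $D$ so large that this bound exceeds $j$ and that $\bar\ell_j\le T_j^3$. The bound does not involve the other heights, so it holds for all $j\ge j_0$ simultaneously. $\square$

### 5.5 More on subspace sampling

On $\mathcal F_0$, subspace sampling always polls $v$, so Theorem 5.1 gives it the exponent $2+\sigma$. One more constraint yields the larger exponent. For $\zeta>0$, let
$$\mathcal F_\zeta=\mathcal F_0\cap\{x:\ (w_1+\zeta v)^\top x\ge0\}.$$
This is a pointed cone. Its $n$ extreme rays are spanned by $v$, by $\zeta w_1-v$, and by $w_2,\dots,w_{n-1}$.

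**Proposition 5.1.** *Suppose that subspace sampling polls $m$ of the rays of a pointed cone with $n$ extreme rays, and that $p:=m/n\in(p_0,1)$. Let $f_\ell$ be the function of Theorem 5.1 for this $p$, modified as in Theorem 5.2 if $\eta<\sigma$. Run the method on $\mathcal F_\zeta$ with this polling, and otherwise as in Assumption 5.1.*

*Then Assumptions 4.1–4.4 hold with $u_g=1-c$ and with constants independent of $\zeta$. Moreover:*

*(i) For $\zeta=\epsilon^{3+2/\eta}$, the ratio $\ln N_\epsilon/\ln(1/\epsilon)$ tends to $\Gamma$ in probability as $\epsilon\to0$.*

*(ii) If $\eta<\sigma$ and $\epsilon\le\psi(1)$ is fixed, then $\mathbb E[N_\epsilon]\to\infty$ as $\zeta\to0$.*

**Proof.** At $tv$ with $t\ge0$, the approximate tangent cone is $\mathcal F_\zeta$ or $\mathcal F_0$. It is $\mathcal F_\zeta$ whenever $\zeta t\le\alpha$. The vector $v$ is polled with probability $p$ in the first case and $1$ in the second. All other polled directions satisfy $v^\top d\le0$. So the proof of Lemma 5.2 applies unchanged, which gives the first assertion.

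Couple the run with a reference run on $\mathcal F_0$ that satisfies Assumption 5.1 with the same $p$. The two runs agree as long as $\zeta t_k\le\alpha_k$.

(i) Before $N_\epsilon$ we have $t_k<1/\epsilon$. So the runs agree up to $N_\epsilon$ unless the reference run has $\underline\alpha_\epsilon\le\epsilon^{2+2/\eta}$. By Lemma 4.2(ii), this has probability $O(\epsilon^\eta)$. Now apply Theorem 5.1.

(ii) For $k\le K$ we have $t_k\le K$ and $\alpha_k\ge\alpha_0\theta^K$. The first $K$ iterations therefore agree once $\zeta\le\alpha_0\theta^K/K$. So $\liminf_{\zeta\to0}\mathbb E[N_\epsilon]$ is at least the mean of $\min\{N_\epsilon,K\}$ for the reference run. By Theorem 5.2, that mean tends to infinity with $K$. $\square$

## 6 Conclusions

For projected gradient directions, the restriction $u_g<1-c$ in [15] cannot be relaxed, even to $u_g\le1-c$, without losing the $\epsilon^{-2}$ bound. Under the switching and return rules of that paper, and with polling that satisfies Assumption 4.4, the worst-case exponent becomes exactly $3+2/\eta$. The switching condition of [2], with the same return rule, gives $4+4/\eta$. Bounding the number of consecutive Full-Eval iterations avoids the loss.

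The examples are finely tuned and do not describe typical behavior. They also leave three questions open:

- The lower bounds do not cover the quasi-Newton directions used in the experiments of [15].
- For subspace sampling on a polyhedron that does not depend on $\epsilon$, we only place the worst-case exponent between $2+\sigma$ and $\Gamma$.
- We do not know whether the expected cost can be infinite when $\eta=\sigma$.

## References

[1] S. Asmussen. *Applied Probability and Queues*. Springer, second edition, 2003.

[2] A. S. Berahas, O. Sohab, and L. N. Vicente. Full-low evaluation methods for derivative-free optimization. *Optim. Methods Softw.*, 38:386–411, 2023.

[3] C. Cartis, N. I. M. Gould, and Ph. L. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM J. Optim.*, 20:2833–2852, 2010.

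[4] C. Cartis and K. Scheinberg. Global convergence rate analysis of unconstrained optimization methods based on probabilistic models. *Math. Program.*, 169:337–375, 2018.

[5] S. Gratton, C. W. Royer, L. N. Vicente, and Z. Zhang. Direct search based on probabilistic descent. *SIAM J. Optim.*, 25:1515–1541, 2015.

[6] S. Gratton, C. W. Royer, L. N. Vicente, and Z. Zhang. Direct search based on probabilistic feasible descent for bound and linearly constrained problems. *Comput. Optim. Appl.*, 72:525–559, 2019.

[7] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 49:263–265, 1952.

[8] C. Huang and Z. Zhang. Non-convergence analysis of probabilistic direct search. arXiv:2606.01320, 2026.

[9] D. L. Iglehart. Extreme values in the GI/G/1 queue. *Ann. Math. Statist.*, 43:627–635, 1972.

[10] B. Jin, K. Scheinberg, and M. Xie. Sample complexity analysis for adaptive optimization algorithms with stochastic oracles. arXiv:2303.06838, 2023.

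[11] T. G. Kolda, R. M. Lewis, and V. Torczon. Stationarity results for generating set search for linearly constrained optimization. *SIAM J. Optim.*, 17:943–968, 2007.

[12] M. Lapucci, M. Sciandrone, and E. Trasatti. A derivative-free proximal gradient method with adaptive finite-difference control. arXiv:2612.05823, 2026.

[13] Z. Li and A. Kannan. Enhancing model based derivative free optimization using direct search. arXiv:2604.15492, 2026.

[14] R. M. Lewis and V. Torczon. Pattern search methods for linearly constrained minimization. *SIAM J. Optim.*, 10:917–941, 2000. (Background for the measure and cones of Section 2.)

[15] C. W. Royer, O. Sohab, and L. N. Vicente. Full-low evaluation methods for bound and linearly constrained derivative-free optimization. arXiv:2310.00755, 2023.

[16] L. N. Vicente. Worst case complexity of direct search. *EURO J. Comput. Optim.*, 1:143–153, 2013.
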